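\documentclass[12pt,onecolumn,final]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\providecommand{\keyword}[1]{\textbf{Keywords: } #1}
\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}{\bf{Lemma}}[section]
\newtheorem{rem}{\bf{Remark}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Compressed Sensing with Over-Sampled DCT Matrices: Sparse Representation and
Iterative Thresholding without Minimum Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
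Random over-sampled discrete cosine transform (DCT) matrices, of size $M\times N$ and
over-sampling factor $F\ge 1$, are the standard coherent test in compressed sensing.
They are usually applied to signals with well separated spikes. We prove that no separation is needed.
If $M\ge Ck\log^5(2k)\log(2k+N/F)$, then with high probability every $k$-sparse vector is
recovered from noiseless data, to any accuracy, in polynomial time in real arithmetic.
Under noise, the $l_1$ error is at most $(CF)^{4k-2}$ times the noise level, and no method has a factor
below $(F/\pi)^{4k-2}$ when $N\ge 2k$. The underlying cosine sum is recovered on half of the
sampling interval with only a constant amplification of noise.
The proof rests on a representation theorem. After multiplication by one closed form window,
any sum of $K$ exponentials with real frequencies, however clustered, is nearly
$O(K\log^3 (2K))$-sparse in the ordinary Fourier basis.
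The algorithm alternates transformed $l_1$ (TL1) thresholding of Hankel singular values with
TL1 thresholding of Fourier coefficients. It converges linearly from zero and ends with one linear program.
All constants are absolute, but large.
\end{abstract}

\keyword{Over-sampled DCT matrices, coherence, minimum separation, transformed $l_1$ thresholding,
super-resolution, compressed sensing.}

\section{Introduction}\label{sec:intro}
Iterative thresholding (IT) is well understood in compressed sensing (CS) as long as the sensing
matrix is incoherent. The restricted isometry property (RIP) then gives linear convergence to
every sparse vector \cite{BD,WZ}. Matrices that come from refining a grid have no such property.
The standard example is the over-sampled DCT matrix \cite{FL,YLHX}
\begin{equation}\label{eq:DCT}
A_{ij}=\frac{1}{\sqrt M}\cos\frac{2\pi\omega_i(j-1)}{F},\qquad 1\le i\le M,\quad 1\le j\le N,
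\end{equation}
where the $\omega_i$ are independent and uniform in $(0,1)$. Its neighboring columns become
parallel as $F$ grows.

Robustness to such matrices is a main motive for non-convex penalties like $l_1-l_2$
\cite{YLHX} and the transformed $l_1$ (TL1) \cite{DCATL1}. Zhang and Xin \cite{ZX} derived the TL1
thresholding function in closed form, and their scheme TL1IT-s1 was the best of the thresholding
methods they tested on (\ref{eq:DCT}). No recovery theorem accompanies this finding, and the
success rates fall as $F$ increases. Moreover, the spikes in their tests are at least $2F$ indices
apart, since separation is regarded there as a precondition for recovery.

In this paper, we show that coherence need not cost measurements and that separation can be dropped.
Suppose that
\[
M\ \ge\ Ck\log^5(2k)\,\log(2k+N/F).
\]
Then with high probability, the following statements hold at once for all $k$-sparse $x$ and all data
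$y=Ax+e$, up to a tolerance chosen by the user (Theorem \ref{thm:main}).
\begin{enumerate}
\item An IT algorithm, started at zero, recovers the cosine sum with coefficients $x$ on the range
$0\le\omega\le 1/2$, with $L^2$ error at most $C\|e\|_2$.
\item One further linear program returns $\hat x$ with $\|\hat x-x\|_1\le (CF)^{4k-2}\|e\|_2$, for any $F\ge1$.
\end{enumerate}
The number of measurements does not depend on the tolerance, and it stays fixed when the grid is refined at
fixed $N/F$. It is within logarithmic factors of the necessary number $2k$. The noise factor
in 2) is optimal apart from the value of $C$ (Theorem \ref{thm:lower}). The analogue of 1) holds for
random subsets of equispaced samples (Theorem \ref{thm:equi}).

Earlier guarantees are of several kinds. Convex and greedy methods are known to succeed under a
separation condition \cite{CF,FL,TBSR}. Hankel matrix completion \cite{CC,CWW} needs a number of
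samples that grows with an incoherence parameter of the signal. Yi et al.\ \cite{Yi} showed that it can succeed at
arbitrarily small separations. Cai et al.\ \cite{CQXY} removed separation altogether, but for dense
Gaussian measurements in place of samples. Closest to statement 1) are the gap-free interpolation
algorithms of Chen, Kane, Price and Song \cite{CKPS} and of Song, Sun, Weinstein and Zhang \cite{SSWZ}.
The latter uses $k^4$ samples up to logarithms. These algorithms control the whole interval, and their running time is
polylogarithmic in the bandwidth, whereas ours is polynomial. On the other hand, they choose their own sample
points, treat one signal at a time, and take more samples as the accuracy increases.
For complete data, the best noise amplification on a fine grid was studied by Donoho \cite{Don92} and by
Demanet and Nguyen \cite{DN}, without an efficient estimator. To our knowledge, no polynomial time method was
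known to recover all $k$-sparse vectors under (\ref{eq:DCT}) from nearly linearly many measurements, uniformly in $F$.

It is well known that a smooth window makes an off-grid sinusoid compressible, see \cite{Tropp}.
The resulting error is proportional to the amplitudes, and for clustered frequencies these may exceed the signal by a
factor $F^{ck}$. Our representation theorem bounds the error by the {\it size of the signal itself}.
Its tools are classical: a window with nearly exponential Fourier decay as in Ingham \cite{Ingham},
a covering argument of Cartan type \cite{Levin}, and the interpolating function from the theory of
mean periodic functions \cite{Kahane,Leontev}.

One application of this theorem gives a relative accuracy that is polynomially small in $k$, while
resolving the spikes requires $F^{-ck}$. We close the gap by iterating on the same data.
Thresholding the singular values of a windowed Hankel matrix leaves an error which is again nearly sparse, and
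TL1IT-s1 removes it. Hankel truncation goes back to Cadzow \cite{Cadzow}, and TL1 thresholding
of singular values appears in \cite{TS1}. Our treatment of the error is related to the analysis of
adaptive filters in \cite{OHJN}.

The results are theoretical. The constants are large, and we report no experiments. The proofs
use only one property of TL1 thresholding, (\ref{eq:G}) below, which hard, half and soft thresholding share.
Running time is counted in real arithmetic, with elementary functions and the singular value
decomposition (SVD) as primitives.

Section \ref{sec:overview} recalls TL1 thresholding and sets up the sampling problem.
Section \ref{sec:rep} proves the representation theorem and its consequence for Hankel matrices.
Section \ref{sec:alg} gives the algorithm and its convergence theory.
Section \ref{sec:dct} applies them to (\ref{eq:DCT}), and section \ref{sec:conc} concludes.
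Three elementary estimates are proved in the appendices.

\section{Overview of TL1 Thresholding and Over-Sampling}\label{sec:overview}
Fix any $a>0$. The TL1 penalty is $P_a(x)=\sum_j\rho_a(x_j)$, with $\rho_a(x)=(a+1)|x|/(a+|x|)$.
For $\tau\ge0$, put
\[
\lambda=\frac{a\tau}{a+1}\ \ \text{if }\tau\le \frac a2\ \text{(subcritical)},\qquad
\lambda=\frac{(\tau+a/2)^2}{2(a+1)}\ \ \text{if }\tau> \frac a2\ \text{(supercritical)}.
\]
By \cite{ZX}, for $w\ge0$ the function $\frac12(x-w)^2+\lambda\rho_a(x)$ is minimized at $G_\tau(w)$, where
$G_\tau(w)=0$ for $w\le\tau$, and otherwise
\[
G_\tau(w)=\frac23(a+w)\cos\frac{\varphi}{3}-\frac{2a}{3}+\frac w3>0,\qquad
\varphi=\arccos\Big(1-\frac{27\lambda a(a+1)}{2(a+w)^3}\Big).
\]
We shall use only that
\begin{equation}\label{eq:G}
G_\tau(w)=0\ \text{ for } w\le\tau,\qquad w-\tau\le G_\tau(w)\le w\ \text{ for } w>\tau .
\end{equation}
To check this, let $x=G_\tau(w)>0$. Stationarity gives $w-x=\lambda a(a+1)/(a+x)^2\ge0$, which is at most
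$\tau$ in the subcritical case. The objective at $x$ minus that at $0$ equals $x^2((w-x)/a-1/2)\le 0$.
So $w-x\le a/2<\tau$ in the supercritical case.
On a complex vector, $G_\tau$ acts on the moduli of the entries and keeps their phases. On a matrix, it acts on the singular values.

With $t_i=\pi\omega_i$ and $\xi_j=2(j-1)/F$, the data in (\ref{eq:DCT}) are samples of a cosine sum:
\begin{equation}\label{eq:fx}
(Ax)_i=\frac{f_x(t_i)}{\sqrt M},\qquad f_x(t)=\sum_{j=1}^N x_j\cos(\xi_jt).
\end{equation}

\begin{rem}
Minimizing $P_a$ subject to $Ax=y$ does need separation. Fix $a$, the ratio $N/F$ and distinct $t_i$, and let $F\to\infty$.
The functions $\xi\mapsto\cos(\xi t_i)$ are linearly independent on every interval, so $A$ has an $M\times M$ submatrix whose inverse
stays bounded. For $x=(1,-1,0,\dots,0)^T$ we have $P_a(x)=2$ and $Ax\to0$. Hence the same data are produced by
vectors whose penalty tends to zero. For this reason we threshold in other coordinates.
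\end{rem}

Let $\cE_K(\Omega)$ be the set of sums $\sum_{j=1}^Kc_je^{i\xi_jt}$ with complex $c_j$ and arbitrary
$\xi_j\in[-\Omega,\Omega]$. Until section \ref{sec:dct} we study the more general problem
\begin{equation}\label{eq:data}
y_i=\frac{f(t_i)}{\sqrt M}+e_i,\qquad f\in\cE_K(\Omega),\quad t_1,\dots,t_M\in[-\pi,\pi].
\end{equation}
The letters $C$ and $c$ without arguments or indices denote positive absolute constants in estimates. We introduce three parameters,
\begin{equation}\label{eq:par}
\Lambda=\lceil C_0\log^3(2K)\rceil,\qquad s=4\Lambda K,\qquad n_0=\lceil\Omega\rceil+3s,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. In particular, $s$ may be assumed to exceed any given absolute constant.
The {\it coarse matrix} of the sample points is
\[
\Phi=M^{-1/2}\big(e^{ilt_i}\big)_{1\le i\le M,\ l\in\Z,\ |l|\le n_0}.
\]
Its RIP constant $\delta_\sigma(\Phi)$ is the least $\delta$ such that
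$|\,\|\Phi z\|_2^2-\|z\|_2^2\,|\le\delta\|z\|_2^2$ for all $\sigma$-sparse $z$.
Randomness enters only through the following known result.

\begin{lem}[\cite{BDJR}]\label{lem:rip}
Let $\varphi_1,\dots,\varphi_D$ be orthonormal for a probability measure, with $|\varphi_l|\le1$, and let
$t_1,\dots,t_M$ be drawn independently from it. If
$M\ge C\sigma\big(\log^2(2\sigma)\log(2D)+\log(2/\beta)\big)$, then the matrix
$M^{-1/2}(\varphi_l(t_i))$ has $\delta_\sigma\le1/6$ with probability at least $1-\beta$.
\end{lem}

\section{Sparse Representation on the Coarse Grid}\label{sec:rep}
Fix an integer $n>2n_0$. Let $\T=\frac{2\pi}{n}\Z\cap[-\pi,\pi)$ and $I=\T\cap(-\frac\pi2,\frac\pi2)$.
Our two windows are
\begin{equation}\label{eq:win}
v(t)=\begin{cases}\exp(-e^{\sec t}),&|t|<\pi/2,\\ 0,&\text{otherwise},\end{cases}
\qquad W(t)=\frac1n\sum_{p\in I}v(p)\,v(t-p).
\end{equation}
Both are smooth, take values in $[0,1]$, and vanish outside $(-\pi,\pi)$. Put
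$\theta(r)=r/\log^2(e^2+r)$. Appendix \ref{app:win} shows that $W\ge c$ on $[-\frac\pi2,\frac\pi2]$, and that for $\psi\in\{v,W\}$
the entire function $\Psi(z)=\int\psi(t)e^{izt}dt$ satisfies
\begin{equation}\label{eq:decay}
|\Psi(z)|\le Ce^{-\theta(|\re z|)/8},\qquad |\im z|\le1 .
\end{equation}
Fourier coefficients $\widehat u(l)$ and the norm $\|\cdot\|_{L^2}$ refer to the measure $dt/2\pi$ on $[-\pi,\pi]$.
We also write $\|h\|_\circ=\int_{-1}^1|h|\,dt$. Since both windows are bounded below on $[-1,1]$,
\begin{equation}\label{eq:center}
\|h\|_\circ\le C\|\psi h\|_{L^2},\qquad\psi\in\{v,W\}.
\end{equation}

\subsection{Estimate of a Single Fourier Coefficient}
The first lemma asks only that the frequencies have low density as seen from the origin.
They may be arbitrarily close to one another.

\begin{lem}\label{lem:one}
Let $h(t)=\sum_{j=1}^Kc_je^{i\alpha_jt}$, where the $\alpha_j$ are real and $|\alpha_j|\ge\Lambda j$.
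Let $d=\min_j|\alpha_j|$. Then for $\psi\in\{v,W\}$,
\[
\Big|\int\psi h\,dt\Big|\le Ce^{-\sqrt d}\,\|h\|_\circ ,
\]
where $C$ does not depend on $C_0$.
\end{lem}

\begin{proof}
1) Define
\[
B(z)=\prod_{j=1}^K\cos\frac{\pi z}{2\alpha_j},\qquad R(z)=\sum_{j=1}^K\frac{c_j}{z-\alpha_j}.
\]
Then $B(\alpha_j)=0$ for all $j$. Also $B(z)=\int e^{izt}d\mu(t)$, where $\mu$ is the law of
$\sum_j\pm\pi/(2\alpha_j)$ with independent fair signs. It is supported in $[-1,1]$, because
$\sum_j\pi/(2\Lambda j)\le1$. The identity
\[
i\int_0^te^{iz(t-u)}e^{i\alpha u}\,du=\frac{e^{izt}-e^{i\alpha t}}{z-\alpha}
\]
gives
\[
B(z)R(z)=i\int\!\!\int_0^te^{iz(t-u)}h(u)\,du\,d\mu(t).
\]
Therefore
\begin{equation}\label{eq:BR}
|B(z)R(z)|\le e\,\|h\|_\circ,\qquad|\im z|\le1 .
\end{equation}

2) Let $\Gamma$ be the boundary of the two half strips $\{|\re z|\ge d/2,\ |\im z|\le1\}$.
Take $z\in\Gamma$ and $r=|\re z|$. We bound each factor of $B(z)$ from below, using
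$|\cos(\sigma+i\sigma')|^2=\cos^2\sigma+\sinh^2\sigma'$.

If $|\alpha_j|<2r$, then $r>d/2$ and so $|\im z|=1$. The factor has modulus at least
$\pi/(2|\alpha_j|)\ge1/(2r)$. There are at most $\min(K,2r/\Lambda)$ such indices.

If $|\alpha_j|\ge2r$, then $\sigma_j=\pi r/(2|\alpha_j|)\le\pi/4$. The factor has modulus at least
$\cos\sigma_j\ge e^{-\sigma_j^2}$. Over these indices,
\[
\sum\sigma_j^2\le\sum_{j=1}^K\min\Big(1,\frac{4r^2}{\Lambda^2j^2}\Big)\le\min(K,4r/\Lambda).
\]
Altogether $-\log|B(z)|\le6\min(K,r/\Lambda)\log(e^2+r)$. The ratio of this bound to $\theta(r)$ is
$6\min(K/r,1/\Lambda)\log^3(e^2+r)$, which is largest at $r=K\Lambda$. Its value there is
$6\log^3(e^2+K\Lambda)/\Lambda\le1/16$, if $C_0$ is large. Hence
\begin{equation}\label{eq:Blow}
|B(z)|\ge e^{-\theta(|\re z|)/16},\qquad z\in\Gamma .
\end{equation}

3) All poles of $R$ lie inside $\Gamma$, and $\Psi R$ tends to zero at infinity in the strip. By the residue theorem,
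\[
\int\psi h\,dt=\sum_jc_j\Psi(\alpha_j)=\frac1{2\pi i}\int_\Gamma\Psi(z)R(z)\,dz .
\]
By (\ref{eq:decay}), (\ref{eq:BR}) and (\ref{eq:Blow}), the modulus of the right side is at most
\[
C\|h\|_\circ\Big(e^{-\theta(d/2)/16}+\int_{d/2}^\infty e^{-\theta(r)/16}dr\Big).
\]
The lemma follows, since $\theta(r)/\sqrt r\to\infty$.
\end{proof}

\subsection{Representation of Windowed Exponential Sums}
\begin{thm}\label{thm:rep}
For any $\xi_1,\dots,\xi_K\in[-\Omega,\Omega]$ there is a set $E$ of at most $s$ integers in
$[-n_0,n_0]$ with the following property. For $\psi\in\{v,W\}$ and every $h=\sum_jc_je^{i\xi_jt}$,
\begin{align}
\sum_{l\notin E}|\widehat{\psi h}(l)|&\le s^{-10}\,\|\psi h\|_{L^2},\label{eq:tail}\\
\sum_{|l|\ge\Omega+\rho}|\widehat{\psi h}(l)|&\le e^{-\sqrt\rho/4}\,\|\psi h\|_{L^2}\qquad\text{for all }\rho\ge s.\label{eq:high}
\end{align}
\end{thm}

\begin{proof}
Let $E$ consist of the integers $l$ such that, for some $1\le j\le K$, the interval
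$(l-\Lambda j,l+\Lambda j)$ contains at least $j$ of the frequencies, counted with multiplicity.
Every such $l$ has $|l|<\Omega+\Lambda K$.

Choose one such interval for each $l\in E$. Go through them from the longest to the shortest, and keep each interval that is
disjoint from those already kept. The numbers $j$ of the kept intervals sum to at most $K$.
Each $l\in E$ is at distance less than $2\Lambda j$ from the center of a kept interval of radius $\Lambda j$.
Thus $|E|\le4\Lambda K=s$.

For $l\notin E$, the $j$-th nearest frequency is at distance at least $\Lambda j$ from $l$.
Lemma \ref{lem:one}, applied to $h(t)e^{-ilt}$, and (\ref{eq:center}) give
\[
|\widehat{\psi h}(l)|\le Ce^{-\sqrt{d(l)}}\,\|\psi h\|_{L^2},\qquad d(l)=\min_j|\xi_j-l|\ge\Lambda .
\]
Grouping the integers by their nearest frequency, we find
\[
\sum_{l\notin E}e^{-\sqrt{d(l)}}\le2K\sum_{m\ge0}e^{-\sqrt{\Lambda+m}}\le CKe^{-\sqrt\Lambda/2}.
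\]
Since $\sqrt\Lambda\ge\sqrt{C_0}\log^{3/2}(2K)$, this proves (\ref{eq:tail}) for large $C_0$.
If $|l|\ge\Omega+\rho$, then $l\notin E$ and $d(l)\ge|l|-\Omega$. These terms sum to at most
$Ce^{-\sqrt\rho/2}\|\psi h\|_{L^2}$, and (\ref{eq:high}) follows because $\rho\ge s$ is large.
\end{proof}

We next transfer the theorem to the grid. For functions on $\T$, put
\[
\langle u,b\rangle=\frac1n\sum_{t\in\T}u(t)\overline{b(t)},\qquad\|u\|_n=\langle u,u\rangle^{1/2},\qquad
\cF u(l)=\langle u,e^{ilt}\rangle\quad\Big(-\frac n2\le l<\frac n2\Big).
\]
Functions on $I$ are extended by zero. The trigonometric interpolant of $u$ is $\cI u(t)=\sum_l\cF u(l)e^{ilt}$.
Errors will be measured in the norm
\[
\|u\|_\sharp=\max\{\|u\|_n,\ \|u\|_\infty/s\}.
\]

\begin{lem}\label{lem:grid}
In the setting of Theorem \ref{thm:rep}, let $u$ be the restriction of $\psi h$ to $\T$. Then
\[
\tfrac12\|\psi h\|_{L^2}\le\|u\|_n\le\|u\|_\sharp\le2\|\psi h\|_{L^2},\qquad
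\|\cF u\|_{l_2(E^c)}\le s^{-9}\|u\|_n .
\]
\end{lem}

\begin{proof}
Let $L=\|\psi h\|_{L^2}$, and let $\phi$ be the part of the Fourier series of $\psi h$ with frequencies in $E$.
By (\ref{eq:tail}), $|\psi h-\phi|\le s^{-10}L$ everywhere. The elements of $E$ are distinct modulo $n$. Hence
$\|\phi\|_n=\|\phi\|_{L^2}$, and this lies between $(1-s^{-10})L$ and $L$. Moreover $\|\phi\|_\infty\le\sqrt s\,L$, and
$\cF\phi$ vanishes off $E$. All claims now follow from the triangle inequality.
\end{proof}

\subsection{Representation of the Error after Hankel Thresholding}
For a function $u$ on $\T$ and a matrix $Z$ indexed by $I\times I$, define
\begin{equation}\label{eq:H}
(Hu)_{pq}=u(p+q)\,\chi_{pq},\qquad\chi_{pq}=\frac{v(p)v(q)}{nW(p+q)},\qquad
(SZ)(t)=\sum_{p+q=t}Z_{pq}.
\end{equation}
We write $\|Z\|$ for the operator norm and $\|Z\|_*$ for the nuclear norm. Appendix \ref{app:H} shows that
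$\|Hu\|\le C\|u\|_\infty$, with $C$ independent of $n$. Consequently
\begin{equation}\label{eq:Hnorm}
\|Hu\|\le s^2\|u\|_\sharp .
\end{equation}
The matrix $\frac1nub^T$ has the single singular value $\|u\|_n\|b\|_n$, and
\begin{equation}\label{eq:conv}
\cF S\big(\tfrac1nub^T\big)=\cF u\cdot\cF b .
\end{equation}
By the SVD and the Cauchy--Schwarz inequality, $\|\cF SZ\|_1\le\|Z\|_*$ for every $Z$.

Let $f=\sum_jc_je^{i\xi_jt}\in\cE_K(\Omega)$, and let $g$ be the restriction of $Wf$ to $\T$. Then
\begin{equation}\label{eq:rank}
SHg=g,\qquad Hg=\frac1n\sum_jc_ju_ju_j^T,\quad\text{where } u_j(p)=v(p)e^{i\xi_jp}.
\end{equation}
Suppose that we know $g$ up to an arbitrary error of size $\varepsilon$. The next theorem trades this for an
error which may be larger, but is $s$-sparse up to a remainder much smaller than $\varepsilon$.

\begin{thm}\label{thm:hankel}
Let $E$ be the set of Theorem \ref{thm:rep} for the frequencies of $f$. Suppose that $\varepsilon>0$ and
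$\|g'-g\|_\sharp\le\varepsilon$. Let $Z=G_\tau(Hg')$ with $\tau=s^6\varepsilon$. Then
\[
\|\cF(g-SZ)\|_1\le s^7\varepsilon,\qquad\|\cF(g-SZ)\|_{l_1(E^c)}\le2\varepsilon/s .
\]
\end{thm}

\begin{proof}
Write $Y=Hg$ and $Y'=Hg'=Y+\Delta$. By (\ref{eq:Hnorm}), $\|\Delta\|\le s^2\varepsilon\le\tau$.
Since $Y$ has rank at most $K$, at most $K$ singular values of $Y'$ exceed $\tau$. By (\ref{eq:G}), $Z$ has rank at most
$K$ and $\|Z-Y'\|\le\tau$. So $D=Y-Z$ satisfies
\[
\|D\|_*\le2K\cdot2\tau\le s^7\varepsilon .
\]
As $g-SZ=SD$, the first claim follows.

Let $\Pi$ be the orthogonal projection onto $X=\operatorname{span}\{u_j\}$, and let $\Pi_0=\mathrm{Id}-\Pi$.
By (\ref{eq:rank}), $\Pi_0Y=0$ and $Y\Pi_0^T=0$. Therefore
\begin{equation}\label{eq:split}
D=\Pi D+\Pi_0D\Pi^T-\Pi_0Z\Pi_0^T .
\end{equation}
For $u\in X$ and any $b$, Lemma \ref{lem:grid} with $\psi=v$ gives
$\|\cF u\cdot\cF b\|_{l_1(E^c)}\le s^{-9}\|u\|_n\|b\|_n$. The left singular vectors of $\Pi D$ lie in $X$, so by (\ref{eq:conv}),
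\[
\|\cF S(\Pi D)\|_{l_1(E^c)}\le s^{-9}\|D\|_*\le\varepsilon/s^2 .
\]
The second term of (\ref{eq:split}) obeys the same bound, since its transpose has range in $X$ and $S$ is invariant under transposition.

For the third term, take an SVD $Y'=\sum_i\sigma_i\mathbf p_i\mathbf q_i^*$ with Euclidean unit vectors. Then
\[
Z=Y'\Theta Y',\qquad\Theta=\sum_{\sigma_i>\tau}\frac{G_\tau(\sigma_i)}{\sigma_i^2}\,\mathbf q_i\mathbf p_i^*,
\qquad\|\Theta\|_*\le\frac K\tau .
\]
Hence $\Pi_0Z\Pi_0^T=\Pi_0\Delta\Theta\Delta\Pi_0^T$, whose nuclear norm is at most
$Ks^4\varepsilon^2/\tau\le\varepsilon/s$. Adding the three bounds proves the second claim.
\end{proof}

The proof uses no lower bound on the non-zero singular values of $Hg$. They may be arbitrarily small when frequencies cluster.

\section{Double Thresholding Algorithm}\label{sec:alg}
\subsection{Inner Iteration --- TL1IT-s1}
Let $|z|_j$ be the $j$-th largest modulus among the entries of $z$. With sparsity estimate $2s$, the semi-adaptive rule of \cite{ZX}
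selects the threshold $\tau(z)=|z|_{2s+1}$ if this is at most $a/2$, and $\tau(z)=|z|_{2s}$ otherwise.
We run it on the coarse matrix with unit step size:
\begin{equation}\label{eq:inner}
w^{0}=0,\qquad z^j=w^j+\Phi^*(b-\Phi w^j),\qquad w^{j+1}=G_{\tau(z^j)}(z^j).
\end{equation}
Its analysis follows the standard RIP argument \cite{BD,WZ}.

\begin{lem}\label{lem:inner}
If $\delta_{5s}(\Phi)\le1/6$, then every $s$-sparse $w$ satisfies
\[
\|w^j-w\|_2\le2^{-j}\|w\|_2+8\|b-\Phi w\|_2 .
\]
\end{lem}

\begin{proof}
Let $V$ index the $2s$ largest entries of $z^j$, and let $V'=V\cup\operatorname{supp}w$. The vector $w^{j+1}$ is
supported in $V$. At least $s$ indices of $V$ lie outside the support of $w$, so
$\sqrt s\,\tau(z^j)\le\|(z^j-w)_{V}\|_2$. By (\ref{eq:G}),
\[
\|w^{j+1}-w\|_2\le\|(z^j-w)_{V'}\|_2+\sqrt{3s}\,\tau(z^j)\le3\|(z^j-w)_{V'}\|_2 .
\]
Now $z^j-w=(\mathrm{Id}-\Phi^*\Phi)(w^j-w)+\Phi^*(b-\Phi w)$, and $V'\cup\operatorname{supp}w^j$ has at most $5s$
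elements. The RIP yields $\|w^{j+1}-w\|_2\le\frac12\|w^j-w\|_2+4\|b-\Phi w\|_2$, and the lemma follows by induction.
\end{proof}

\subsection{Outer Iteration --- TL1IT-H}
For a function $u$ on $\T$, let $\cA u=M^{-1/2}(\cI u(t_i))_{i\le M}$. Note that $\|\cA u\|_2\le\|\cF u\|_1$.
Each step of Algorithm \ref{alg:H} thresholds the Hankel matrix of the current estimate, and then recovers the nearly sparse
error from the residual. The noise level is not an input.

\begin{algorithm}[h]
\caption{Double TL1 Thresholding --- TL1IT-H}\label{alg:H}
\textbf{Input:} points $t_i$, data $y$, bounds $K$ and $\Omega$, tolerance $\eta\in(0,1)$\;
\textbf{Initialize:} $n=2n_0+2\lceil16\log^2(2/\eta)\rceil$, \ $\bar m=\lceil\log_2(1/\eta)\rceil$, \ $J=\lceil8\log_2s\rceil$\;
$\tilde y_i=W(t_i)y_i$, \ $g^0=0$, \ $\varepsilon_m=2^{3-m}\|y\|_2$\;
\For{$m=0,\dots,\bar m-1$}{
$Z=G_\tau(Hg^m)$ with $\tau=s^6\varepsilon_m$\;
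compute $w^J$ by (\ref{eq:inner}) with $b=\tilde y-\cA SZ$\;
$g^{m+1}=SZ+\sum_{|l|\le n_0}w^J_l\,e^{ilt}$\;
\lIf{$\|g^{m+1}-g^m\|_\sharp>2\varepsilon_m$}{stop with $\tilde g=g^m$}
}
if the loop was completed, set $\tilde g=g^{\bar m}$\;
\textbf{Output:} $\tilde g$, and $\tilde f=\cI\tilde g/W$ on $[-\pi/2,\pi/2]$.
\end{algorithm}

There are at most $\bar m$ outer steps. Each takes one SVD of order at most $n$, and a number of further operations
polynomial in $n$ and $M$. Here $n=O(\Omega+K\log^3(2K)+\log^2(2/\eta))$.

\subsection{Convergence Theory for TL1IT-H}
\begin{thm}\label{thm:conv}
Suppose that $\delta_{5s}(\Phi)\le1/6$. Let $y$ be given by (\ref{eq:data}), with any $f\in\cE_K(\Omega)$ and any $e$,
and let $g$ be the restriction of $Wf$ to $\T$. Then
\begin{align}
\|\tilde g-g\|_\sharp&\le C(\|e\|_2+\eta\|y\|_2),\label{eq:gerr}\\
\Big(\int_{-\pi/2}^{\pi/2}|\tilde f-f|^2dt\Big)^{1/2}&\le C(\|e\|_2+\eta\|y\|_2).\label{eq:ferr}
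\end{align}
\end{thm}

\begin{proof}
1) {\it Size of the signal.} Let $L=\|Wf\|_{L^2}$. By (\ref{eq:tail}), $Wf$ is uniformly within $s^{-10}L$ of a
trigonometric polynomial with frequencies in $E$. The RIP shows that the vector $M^{-1/2}((Wf)(t_i))_i$ has norm at least
\[
\sqrt{5/6}\,(1-s^{-10})L-s^{-10}L\ge L/2 .
\]
Its norm is also at most $\|y-e\|_2$, as $W\le1$. With Lemma \ref{lem:grid}, we get
\begin{equation}\label{eq:apriori}
L\le2(\|y\|_2+\|e\|_2),\qquad\|g\|_\sharp\le4(\|y\|_2+\|e\|_2).
\end{equation}
By the aliasing formula and (\ref{eq:high}) with $\rho=n/2-\Omega$,
\begin{equation}\label{eq:interp}
\max_{|t|\le\pi}|Wf-\cI g|\le2\sum_{|l|\ge n/2}|\widehat{Wf}(l)|\le\eta L .
\end{equation}
Therefore $\nu:=\|\tilde y-\cA g\|_2\le\|e\|_2+\eta L\le3\|e\|_2+2\eta\|y\|_2$.

2) {\it Contraction.} We claim that
\begin{equation}\label{eq:contr}
\|g^m-g\|_\sharp\le\varepsilon_m\ \text{ and }\ \varepsilon_m>32\nu\quad\Longrightarrow\quad
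\|g^{m+1}-g\|_\sharp\le\varepsilon_{m+1}.
\end{equation}
Split $\cF(g-SZ)=w+w'$, where $w$ is the part supported on $E$. By Theorem \ref{thm:hankel},
$\|w\|_2\le s^7\varepsilon_m$ and $\|w'\|_1\le2\varepsilon_m/s$. Thus $\|b-\Phi w\|_2\le\nu+2\varepsilon_m/s$.
Since $2^J\ge s^8$, Lemma \ref{lem:inner} gives
\[
\|w^J-w\|_2+\|w'\|_1\le8\nu+19\varepsilon_m/s\le\varepsilon_m/2 .
\]
Now $\cF(g^{m+1}-g)=(w^J-w)-w'$, and $w^J-w$ is $3s$-sparse. Hence
$\|g^{m+1}-g\|_n\le\varepsilon_{m+1}$ and $\|g^{m+1}-g\|_\infty\le\sqrt{3s}\,\varepsilon_{m+1}$. This proves (\ref{eq:contr}).

3) {\it Stopping.} If the algorithm returns an iterate of index at least $m$, the stopping rule ensures that
\begin{equation}\label{eq:drift}
\|\tilde g-g^m\|_\sharp\le\sum_{j\ge m}2\varepsilon_j=4\varepsilon_m .
\end{equation}
If $\|e\|_2\ge\|y\|_2$, then (\ref{eq:gerr}) follows from (\ref{eq:apriori}) and from (\ref{eq:drift}) with $m=0$.

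Otherwise $\|g^0-g\|_\sharp\le\varepsilon_0$ by (\ref{eq:apriori}). Let $m^*$ be the first index $m$ with
$\varepsilon_m\le32\nu$ or $m=\bar m$. By (\ref{eq:contr}), $\|g^m-g\|_\sharp\le\varepsilon_m$ for all $m\le m^*$.
For $m<m^*$ this gives $\|g^{m+1}-g^m\|_\sharp\le\frac32\varepsilon_m$, so the returned index is at least $m^*$. By (\ref{eq:drift}),
\[
\|\tilde g-g\|_\sharp\le5\varepsilon_{m^*}\le160\nu+40\eta\|y\|_2 ,
\]
which proves (\ref{eq:gerr}).

Finally, $\|\cI\tilde g-Wf\|_{L^2}\le\|\tilde g-g\|_n+\eta L$ by (\ref{eq:interp}). Since $W\ge c$ on
$[-\frac\pi2,\frac\pi2]$, we obtain (\ref{eq:ferr}).
\end{proof}

\subsection{Subsets of Equispaced Samples}
The same proof covers the sampling model of \cite{TBSR,CC}, where the grid $\T$ is given and the frequencies matter only modulo $n$.

\begin{thm}\label{thm:equi}
Let $n\ge5s$, and draw $t_1,\dots,t_M$ independently and uniformly from $\T$, where
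\[
M\ge CK\log^3(2K)\big(\log^2(2K)\log n+\log(2/\beta)\big).
\]
Run Algorithm \ref{alg:H} with this $n$, using all $n$ frequencies in $\Phi$ and in the update of $g^m$.
With probability at least $1-\beta$, (\ref{eq:gerr}) holds for every $e$ and every sum $f$ of $K$ exponentials with real frequencies.
\end{thm}

\begin{proof}
Lemma \ref{lem:rip} gives $\delta_{5s}(\Phi)\le1/6$. Apply the covering argument of Theorem \ref{thm:rep} on the circle $\R/n\Z$.
Since $n>s$, there is an integer $l_0$ whose $j$-th nearest frequency is at circular distance at least $\Lambda j$, for every $j$.
Replace the frequencies by their representatives in $(l_0,l_0+n)$, which does not change $f$ on $\T$.

The set $E$ of Theorem \ref{thm:rep} then lies in $(l_0,l_0+n)$, so its elements are distinct modulo $n$.
The bound (\ref{eq:tail}) does not involve $\Omega$. Hence Lemma \ref{lem:grid}, Theorem \ref{thm:hankel} and
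(\ref{eq:apriori}) hold with $E$ read modulo $n$. As the $t_i$ are grid points, $\nu\le\|e\|_2$ without any use of
(\ref{eq:interp}). Steps 2) and 3) above apply unchanged.
\end{proof}

In the noiseless case, $\tilde g/W$ thus tends to $f$ as $\eta\to0$ on more than $2K$ consecutive grid points. These values determine $f$ on all of $\T$.

\section{Recovery under Over-Sampled DCT Matrices}\label{sec:dct}
We return to $y=Ax+e$, with $A$ as in (\ref{eq:DCT}) and $x\in\R^N$ a $k$-sparse vector.
Take $K=2k+2$ and $\Omega\ge2N/F$. Since $f_x$ in (\ref{eq:fx}) is even, we run Algorithm \ref{alg:H} on the $2M$ points
$\pm t_i$ with data $(y,y)/\sqrt2$. This leaves the norms of the data and of the noise unchanged.

\subsection{From the Cosine Sum to Its Coefficients}
Let $U$ be the matrix with columns $U_j(p)=v(p)\cos(\xi_jp)$, $p\in I$. For $F\ge1$ and $1\le r\le k+1$, every $r$-sparse
$z\in\R^N$ satisfies
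\begin{equation}\label{eq:gamma}
\|z\|_1\le\gamma_r\|Uz\|_n,\qquad\gamma_r=C(CF)^{2r-2}.
\end{equation}
This follows from Appendix \ref{app:cos}, (\ref{eq:center}) and Lemma \ref{lem:grid}.

Algorithm \ref{alg:LP} is a weighted $l_1$ fit. Its weights are the distances used in MUSIC \cite{Schmidt},
and weights of this kind were proposed for direction finding in \cite{Zheng}.

\begin{algorithm}[h]
\caption{Coefficient Recovery}\label{alg:LP}
\textbf{Input:} $\tilde g$ from Algorithm \ref{alg:H}\;
$\tilde u=v\,\re\tilde g/W$ on $I$, \ \ $\tilde Y_{pq}=\frac12\re\big[(H\tilde g)_{p,q}+(H\tilde g)_{p,-q}\big]$\;
$b_1,\dots,b_k$: leading left singular vectors of $\tilde Y$, scaled so that $\|b_i\|_n=1$\;
$d_j$: distance in $\|\cdot\|_n$ from $U_j$ to $\operatorname{span}\{b_1,\dots,b_k\}$\;
\textbf{Output:} any $\hat x\in\R^N$ that minimizes, within a factor $2$,
\[
\cJ(z)=\sum_{i=1}^k|\langle Uz-\tilde u,b_i\rangle|+\sum_{j=1}^Nd_j|z_j| .
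\]
\end{algorithm}

The last step is an $l_1$ regression with $N+k$ rows, hence a linear program. After orthonormalizing its columns, the factor $2$
is reached by $O((N+k)^2)$ subgradient steps from the least squares solution.

\begin{lem}\label{lem:LP}
Let $F\ge1$, and let $g$ be the restriction of $Wf_x$ to $\T$. Then
$\|\hat x-x\|_1\le(CF)^{4k-2}\|\tilde g-g\|_\sharp$.
\end{lem}

\begin{proof}
Let $\varepsilon=\|\tilde g-g\|_\sharp$, and let $\Pi$ be the orthogonal projection onto the span of the $b_i$.

1) We first bound $\cJ(x)$. If $\tilde g$ is replaced by $g$, then $\tilde u$ becomes $Ux$ and $\tilde Y$ becomes
$Y=\frac1n\sum_jx_jU_jU_j^T$. Therefore $\|\tilde u-Ux\|_n\le C\varepsilon$, and $\|\tilde Y-Y\|\le s^2\varepsilon$ by (\ref{eq:Hnorm}).
Since $Y$ has rank at most $k$,
\[
\|(\mathrm{Id}-\Pi)Y\|\le\sigma_{k+1}(\tilde Y)+s^2\varepsilon\le2s^2\varepsilon .
\]
Fix $j$ in the support of $x$. By (\ref{eq:gamma}), there is a real vector $u$ with $\|u\|_n\le\gamma_k$ and $\langle U_j,u\rangle=1$, which is
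orthogonal to the other columns in the support. Then $Yu=x_jU_j$, so $d_j|x_j|\le2s^2\gamma_k\varepsilon$.
It follows that $\cJ(x)\le Cks^2\gamma_k\varepsilon$.

2) Let $\cN(z)=\sum_i|\langle Uz,b_i\rangle|+\sum_jd_j|z_j|$. We claim that for {\it every} $z\in\R^N$,
\begin{equation}\label{eq:N}
\|z\|_1\le\gamma_{k+1}\cN(z).
\end{equation}
Fix a closed orthant containing $z$. In it, minimize $\sum_jd_j|z'_j|$ subject to $\|z'\|_1=\|z\|_1$ and
$\langle Uz',b_i\rangle=\langle Uz,b_i\rangle$ for $i\le k$. This is a feasible and bounded linear program with $k+1$
equality constraints, so it has a $(k+1)$-sparse solution $z'$. Then
\[
\|Uz'\|_n\le\|\Pi Uz'\|_n+\sum_jd_j|z'_j|\le\cN(z),
\]
and (\ref{eq:gamma}) applied to $z'$ proves (\ref{eq:N}).

3) By the triangle inequality, $\cN(\hat x-x)\le\cJ(\hat x)+\cJ(x)\le3\cJ(x)$. Hence
$\|\hat x-x\|_1\le Cks^2\gamma_k\gamma_{k+1}\varepsilon$. The power of $F$ is $(2k-2)+2k=4k-2$, and $ks^2\le C^k$.
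\end{proof}

\subsection{Uniform Recovery without Separation}
\begin{thm}\label{thm:main}
Let $k\ge1$, $\Omega>0$ and $0<\beta<1$. Let $\omega_1,\dots,\omega_M$ be independent and uniform in $(0,1)$, where
\begin{equation}\label{eq:M}
M\ge Ck\log^3(2k)\big(\log^2(2k)\log(2k+\Omega)+\log(2/\beta)\big).
\end{equation}
With probability at least $1-\beta$, the following holds simultaneously for all $F\ge1$, all $N$ with $k\le N\le\Omega F/2$,
all $k$-sparse $x\in\R^N$, all $e\in\R^M$, all $a>0$ and all $\eta\in(0,1)$.
From $y=Ax+e$, Algorithms \ref{alg:H} and \ref{alg:LP} compute $\tilde f$ and $\hat x$ such that
\begin{align*}
\Big(\int_0^{\pi/2}|\tilde f-f_x|^2dt\Big)^{1/2}&\le C\,(\|e\|_2+\eta\|y\|_2),\\
\|\hat x-x\|_1&\le(CF)^{4k-2}\,(\|e\|_2+\eta\|y\|_2).
\end{align*}
Their running time is polynomial in $N$, $M$, $\Omega$ and $\log(2/\eta)$.
\end{thm}

\begin{proof}
Attach independent random signs to the $t_i$. The signed points are independent and uniform in $(-\pi,\pi)$.
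We have $s\le Ck\log^3(2k)$ and $\log(2n_0+1)\le C\log(2k+\Omega)$. By Lemma \ref{lem:rip} and (\ref{eq:M}), the coarse matrix
$\Phi_+$ of the signed points has $\delta_{5s}\le1/6$ with probability at least $1-\beta$. The same then holds for its complex conjugate.

The coarse matrix $\Phi$ of the $2M$ points $\pm t_i$ does not depend on the signs, and
\[
\|\Phi z\|_2^2=\tfrac12\|\Phi_+z\|_2^2+\tfrac12\|\overline{\Phi_+}z\|_2^2 .
\]
So $\delta_{5s}(\Phi)\le1/6$ with probability at least $1-\beta$. This event involves only $\omega$, $k$ and $\Omega$.
On it, Theorem \ref{thm:conv} and Lemma \ref{lem:LP} give the two bounds.
\end{proof}

\begin{rem}
For $e=0$, the choice $\eta=\eta'(CF)^{2-4k}$ gives $\|\hat x-x\|_1\le\eta'\|y\|_2$, at a cost polynomial in $\log F$ and $\log(2/\eta')$.
In particular, $A$ is injective on $k$-sparse vectors. Once the error is below half the smallest non-zero $|x_j|$, the $k$ largest
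entries of $\hat x$ cover the support of $x$, and one linear solve returns $x$ exactly.
For a vector that is not sparse, the theorem applies to its best $k$-term approximation. The $l_1$ norm of the remainder is then added to $\|e\|_2$.
\end{rem}

\subsection{Optimality in Noise}
The lower bound is the usual two-point argument, cf.\ \cite{Don92,DN}. The exponent is twice the
value $2k-1$ known for complex exponentials, because $\cos(\xi t)$ is even in $\xi$.

\begin{thm}\label{thm:lower}
Let $N\ge2k$. For any $M$, any $\omega\in(0,1)^M$ and any map $y\mapsto\hat x(y)$, there are a $k$-sparse $x$ and a vector $e$ such that
$\hat x(Ax+e)\ne x$ and
\[
\|\hat x(Ax+e)-x\|_1\ge(F/\pi)^{4k-2}\|e\|_2 .
\]
\end{thm}

\begin{proof}
The function $(1-\cos(2t/F))^{2k-1}$ equals $f_z$ for a vector $z$ supported on the first $2k$ indices.
Its maximum over $\R$ is $2^{2k-1}$, so $\|z\|_1\ge2^{2k-1}$. On $[0,\pi]$ it is at most $(2\pi^2/F^2)^{2k-1}$.
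Hence $\|z\|_1\ge(F/\pi)^{4k-2}\|Az\|_2$.

Write $z=x'-x''$ with $x'$ and $x''$ both $k$-sparse. The data $y=A(x'+x'')/2$ arise from either vector with noise of norm
$\|Az\|_2/2$. The estimate $\hat x(y)$ is at $l_1$ distance at least $\|z\|_1/2$ from one of them.
\end{proof}

\section{Conclusion}\label{sec:conc}
We have shown that random over-sampled DCT matrices allow polynomial time recovery of all $k$-sparse vectors from a nearly
linear number of measurements, at every factor $F\ge1$ and with no minimum separation. Coherence shows up in the
sensitivity of the coefficients to noise, and the algorithm attains the best possible power of $F$ there.
The only property required of the sample points is the RIP of the ordinary Fourier matrix.
The representation theorem and Hankel thresholding extend its reach to every refinement of the grid.

It remains open how many of the logarithms in (\ref{eq:M}) are needed, whether a milder window and smaller thresholds
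make the scheme competitive in practice, and whether nearly linear sample counts persist in two or more dimensions.

\appendices

\section{Properties of the windows $v$ and $W$}\label{app:win}
1) {\it Lower bound.} Let $|t|\le\pi/2$. At least $cn$ grid points $p$ satisfy $|p-t/2|\le1/5$, since $n$ is large.
For them $|p|\le1$ and $|t-p|\le1$, so $v(p)v(t-p)\ge v(1)^2$. Hence $W(t)\ge c$.

2) {\it Decay.} For $|t|<\pi/2$ and $|b|\le1/8$, let $\zeta=t+ib\cos^2t$. Then
$|\cos\zeta-\cos t|\le\frac14\cos^2t$, and so $|\sec\zeta-\sec t|\le\frac13$. It follows that
\[
\re e^{\sec\zeta}\ge e^{-1/3}\cos(1/3)\,e^{\sec t}\ge\tfrac12e^{\sec t}.
\]
Thus $v$ extends holomorphically to the region swept out by these points, and tends to zero at its two tips.

Let $|\im z|\le1$ and $r=|\re z|$. Move the path of integration to the curve with $b=\pm1/8$, taking the sign of $\re z$. This gives
\[
\Big|\int v(t)e^{izt}dt\Big|\le C\int_{-\pi/2}^{\pi/2}\exp\Big(-\frac{r\cos^2t}{8}-\frac{e^{\sec t}}{2}\Big)dt .
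\]
If $\sec t\le\log(e^2+r)$, then $r\cos^2t\ge\theta(r)$. Otherwise $e^{\sec t}\ge r\ge\theta(r)$.
This proves (\ref{eq:decay}) for $v$. The transform of $W$ is that of $v$ times
$\frac1n\sum_pv(p)e^{izp}$, and this factor has modulus at most $e^{\pi/2}$ in the strip.

\section{Norm of the Hankel map $H$}\label{app:H}
We have $|(Hu)_{pq}|\le\|u\|_\infty\chi_{pq}$, and $\chi$ is symmetric and non-negative.
By the Schur test, it suffices to bound the row sums of $\chi$ by an absolute constant.

Let $Q(t)=e^{\sec t}$. Its Taylor series on $(-\frac\pi2,\frac\pi2)$ has only even terms, all with non-negative coefficients, so $Q''$ is convex.
With $x=\sec t\ge1$, we have $Q''=e^x(x^4+2x^3-x^2-x)\ge e^x$. Hence $(Q'')^{-1/4}$ is bounded, has bounded derivative, and
vanishes at $\pm\frac\pi2$. Choose an absolute constant $c_1\le1$ so small that
\[
\sigma=c_1(Q'')^{-1/2}
\]
is $\frac12$-Lipschitz and $\sqrt\sigma$ is $1$-Lipschitz. Put $\kappa=2\pi/n$ and $\bar\sigma=\max(\sigma,\kappa)$.

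Fix $p,q\in I$, and let $m=(p+q)/2$ and $d=(q-p)/2$. Then
\[
\chi_{pq}=\frac{e^{-D(d)}}{\sum_{d'\in d+\kappa\Z}e^{-D(d')}},\qquad D(d')=Q(m+d')+Q(m-d')-2Q(m),
\]
where $D=+\infty$ if an argument leaves $(-\frac\pi2,\frac\pi2)$. The function $D$ is even, and
$D''\ge2Q''(m)$ by the convexity of $Q''$. Therefore
\begin{equation}\label{eq:Dlow}
D(d)-D(d')\ge c_1^2\,\frac{d^2-d'^2}{\sigma(m)^2}\qquad\text{for }|d'|\le|d| .
\end{equation}
On $[m-\sigma(m),m+\sigma(m)]$ we have $\sigma\ge\sigma(m)/2$, so $D(d')\le4$ for $|d'|\le\sigma(m)$.

If $\sigma(m)\ge\kappa$, the denominator of $\chi_{pq}$ is thus at least $e^{-4}\sigma(m)/\kappa$, and we use (\ref{eq:Dlow}) with $d'=0$ for the numerator.
If $\sigma(m)<\kappa$, we keep only the term $d'\in\{0,\kappa/2\}$ of the denominator and use (\ref{eq:Dlow}) with that $d'$.
In both cases,
\[
\chi_{pq}\le\frac{C\kappa}{\bar\sigma(m)}\exp\Big(-\frac{c_1^2d^2}{\bar\sigma(m)^2}\Big)
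\le\frac{C\kappa\,\bar\sigma(m)}{(\bar\sigma(m)+|d|)^2}.
\]
The two Lipschitz bounds give $\bar\sigma(m)+|d|\ge\frac12(\bar\sigma(p)+|d|)$ and $\bar\sigma(m)\le2\bar\sigma(p)+2d^2$. Hence
\[
\chi_{pq}\le C\kappa\Big(\frac{\bar\sigma(p)}{(\bar\sigma(p)+|d|)^2}+1\Big).
\]
As $q$ varies, $d$ runs through at most $n$ points of $\frac\kappa2\Z$. Since $\bar\sigma(p)\ge\kappa$, the sum over $q$ is at most $C$.

\section{Coefficients of a sparse cosine sum}\label{app:cos}
Let $F\ge1$ and let $z$ have exactly $r$ non-zero entries. We show that
\begin{equation}\label{eq:cos}
\|z\|_1\le C(CF)^{2r-2}\|f_z\|_\circ .
\end{equation}
Fix one term $z_0\cos(\xi t)$ of $f_z$, and list the other frequencies $\xi'_1,\dots,\xi'_{r-1}$ by increasing distance from $\xi$.
They are distinct points of $\frac2F\Z$, so $\alpha_j=|\xi-\xi'_j|/2\ge j/(2F)$. Also $\beta_j=(\xi+\xi'_j)/2\ge\alpha_j$.

Put $h_j=\min(1/(2r),1/\alpha_j)$, so that $j/(4rF)\le h_j\alpha_j\le1$. There is a $\tau_j\in[h_j/2,h_j]$ with
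\[
|\sin(\tau_j\beta_j)|\ge c\min(1,h_j\beta_j)\ge c\,h_j\alpha_j .
\]
Indeed, $\tau_j=h_j$ works if $h_j\beta_j\le1$, and otherwise $\tau_j\beta_j$ ranges over an interval of length at least $1/2$.
We also have $\sin(\tau_j\alpha_j)\ge c\,h_j\alpha_j$.

Consider the operator
\[
f\ \mapsto\ \tfrac12\big(f(\cdot+\tau_j)+f(\cdot-\tau_j)\big)-\cos(\tau_j\xi'_j)\,f .
\]
It multiplies each cosine by a scalar. It annihilates $\cos(\xi'_jt)$, and multiplies $\cos(\xi t)$ by a number of modulus
\[
2|\sin(\tau_j\alpha_j)\sin(\tau_j\beta_j)|\ge c\,\big(j/(rF)\big)^2 .
\]
The product of these $r-1$ operators is the convolution with a measure of total variation at most $2^{r-1}$, supported in
$[-\frac12,\frac12]$. It maps $f_z$ to $z_0\,\varrho\cos(\xi t)$, where $|\varrho|\ge(CF)^{2-2r}$ because $(r-1)!/r^{r-1}\ge e^{1-r}$.

Integrate the modulus over $[-\frac12,\frac12]$, where $\int|\cos(\xi t)|\,dt\ge c$. We obtain
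$|z_0|\le C(CF)^{2r-2}\|f_z\|_\circ$. Summing over the $r\le2^{r-1}$ terms proves (\ref{eq:cos}).

\end{document}
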